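# Exact Approximation and Learning Rates of Random Sketching for Shallow ReLU Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*— The random sketch of Wang, Zeng, and Lin pairs $n$ random inner weights with $\ell$ shared random thresholds and fits only the outer weights. Its known guarantees lose logarithmic factors, require $n\sim\ell^{d-1}$, and stop at Sobolev smoothness $r=(d+1)/2$. We determine the exact order of its expected approximation error for all $n$, $\ell$, and $r>0$. The matching lower bound holds for every choice of inner weights and shared thresholds. With ramps of fixed width and an affine term, $N=n\ell$ features give the rate $N^{-r/d}$ for $r\le(d+3)/2$ and $N^{-4r/(2r+3d-3)}$ for larger $r$. The first rate removes the logarithm from the best known Sobolev bound for random ReLU features. The second is polynomially faster than the saturation rate of quasi-uniform features. We also obtain the minimax regression rate, without logarithms, at every smoothness.**

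***Index Terms*— Generalization error, random sketching, rectified linear unit (ReLU), ridge functions, saturation.**

## I. Introduction

Drawing the hidden parameters of a shallow net at random turns its training into linear least squares [2]. The basic question is how much accuracy this costs.

Wang, Zeng, and Lin [1] studied a sketch built from $n$ random directions, $\ell$ random thresholds, and ReLU trapezoids with ramp width $\tau$. For $n\sim\ell^{d-1}$, $\tau\le\ell^{-5}$, and Sobolev smoothness $r\le(d+1)/2$, they obtained the approximation error

$$O\big((A\log\ell)^{(d+1)/2}\,\ell^{-r}\big)\tag{1}$$

with confidence $1-C\ell^{-A}$. From $m$ samples they obtained the squared regression error $O((\log m)^{d+1}m^{-2r/(2r+d)})$.

The best Sobolev bound we know for $N$ random ReLU neurons is due to Liu, Mao, and Xu [3]. It is $O((N/\log N)^{-r/d})$ for $r\le(d+3)/2$. For quasi-uniform hidden parameters, additional smoothness does not improve the exponent [4].

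### A. Motivations

These results leave three questions. Are the logarithms needed? What happens for a constant $\tau$, as used in the experiments of [1]? Is the saturation reported in [1, Remark 2], which motivated the deep sketch of [5], caused by shallowness or by the coupling $n\sim\ell^{d-1}$?

The analyses in [1] and [3] control the largest hole in the random parameter set, and this produces a logarithm. We avoid it in three steps.

*Step 1:* Approximate univariate functions at the local scale of the thresholds.

*Step 2:* Distribute the target over the directions by a randomized Kaczmarz iteration.

*Step 3:* Split the sum of the ridge errors into a martingale and an average over the sphere.

### B. Main Contributions

*1) Methodology Novelty:* Our dimension-leveraging argument needs no quadrature rule on the sphere. A dual construction gives lower bounds without separation of the parameters or bounds on the outer weights.

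*2) Theoretical Novelty:* We prove that the expected error has exact order

$$R(\ell,n):=s^{-r}+\ell^{-\kappa}s^{-(d-1)/2},\qquad s=\min\{\ell,n^{1/(d-1)}\}.\tag{2}$$

Here $\kappa=1$ for the space analyzed in [1], $\kappa=2$ for ramps of fixed width with an affine term, and $\kappa=k+1$ for ReLU$^k$. We also find the sharp power of the logarithm in (1) and derive minimax learning rates.

Section II defines the sketch and reviews related work. Section III states the results, Section IV proves them, and Section V concludes.

## II. Random Sketching for Shallow ReLU Nets

### A. Hypothesis Spaces

Let $d\ge2$, $\alpha=(d-1)/2$, and $\mathbb J=[-1/2,1/2]$. Let $\mathbb B\subset\mathbb R^d$ be the centered ball of radius $1/2$, and let $\mathcal P_k$ denote the univariate polynomials of degree at most $k$.

Draw $\xi_1,\dots,\xi_n$ uniformly from $\mathbb S^{d-1}$ and $\ell$ thresholds uniformly from $\mathbb J$, all independently. Sort the thresholds as $t_1<\dots<t_\ell$ and set $t_0=-1/2$. With $\sigma(t)=\max\{t,0\}$, define

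$$T_k(t)=\sigma(t-t_{k-1}+\tau)-\sigma(t-t_{k-1})-\sigma(t-t_k)+\sigma(t-t_k-\tau).$$

Fix $\tau_0\in(0,1]$. We consider three spaces $V$ of functions on $\mathbb J$, with all spans taken over $1\le k\le\ell$.

| Case | Space $V$ | Order |
|---|---|---|
| (N) narrow ramps, $0<\tau\le\ell^{-5}$ | $\operatorname{span}\{T_k\}$ | $\kappa=1$ |
| (W) wide ramps, $\tau_0\le\tau\le1$ | $\operatorname{span}\{T_k\}+\mathcal P_1$ | $\kappa=2$ |
| (P) powers of ReLU | $\operatorname{span}\{\sigma(\cdot-t_k)^{\kappa-1}\}+\mathcal P_{\kappa-1}$ | integer $\kappa\ge2$ |

The hypothesis space on $\mathbb B$ is

$$\mathcal H=\Big\{\sum_{j=1}^nv_j(\xi_j\cdot x):v_j\in V\Big\}.$$

Its dimension is at most $n\ell$ plus a constant. Case (N) is exactly the space in [1, eq. (6)].

### B. The Learning Algorithm

For $a\ge1$, let $\mathcal G_a\subset\mathcal H$ be the image of the $d$-variate polynomials of degree at most $a$ under the $L^2(\mathbb B)$-orthogonal projection onto $\mathcal H$. Restricting to $\mathcal G_a$ ties the outer weights by linear relations that do not depend on the data.

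**Algorithm 1**

**Input:** Data $D=\{(x_i,y_i)\}_{i=1}^m\subset\mathbb B\times[-M,M]$ and the sketch parameters.

1. Draw the directions and thresholds, and form $\mathcal H$.
2. Take $\mathcal G=\mathcal H$ (free weights) or $\mathcal G=\mathcal G_a$ (tied weights).
3. Compute the least-squares fit $f_D^*\in\mathcal G$, choosing the one of minimal $L^2(\mathbb B)$ norm.

**Output:** The truncation $f_D$ of $f_D^*$ to $[-M,M]$.

*Remark 1:* In case (N) with free weights, this is the estimator of [1]. Case (W) adds $d+1$ affine features to that estimator and covers the values $\tau\in[0.1,1]$ used in its comparisons.

### C. Related Work

Dimension leveraging goes back to Petrushev [6]. We use his observation that univariate errors orthogonal to polynomials gain $(d-1)/2$ orders when combined over directions. The order $n^{-r/(d-1)}$ for arbitrary ridge functions is due to Maiorov [7].

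The closest results are those of [1], [3], and [4]. Ballarin, Gonon, and Grigoryeva [8] use the logarithmic Sobolev bound of [3] and prove the rate $N^{-1/2-\beta/(d+1)}$, $\beta\le1$, under a Hölder source condition. Smooth activations are treated in [9] and [10]. For very smooth targets and *trained* hidden parameters, Siegel and Xu [11] obtained rates close to $N^{-\kappa}$.

Several of our tools are borrowed. Randomized Kaczmarz iteration is analyzed in [12] and applied to function approximation in [13]. Polynomial reproduction at the local scale of scattered centers follows DeVore and Ron [14]. The different behavior of fixed-target and uniform errors under random sampling appears in [15]. Lemma 7 is a dual form of the Schur product technique of [16] and [17]. Lemma 8 is due to Mourtada, Vaškevičius, and Zhivotovskiy [18].

## III. Theoretical Behaviors

All results hold in each of the cases (N), (W), and (P). Constants $c,C>0$ depend only on $d,r,\kappa,\tau_0$, and on the constants in any assumed relation $\sim$.

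### A. Approximation Capability

Let $W^r$ be the $L^2$-Sobolev space of order $r$ on $\mathbb B$, normed by restriction from $W^r(\mathbb R^d)$. Distances are measured in $L^2(\mathbb B)$. We use (2) for all positive real arguments.

*Theorem 1:* Let $r>0$, $\ell,n\ge1$, and $u\ge1$.

(a) Every $f\in W^r$ satisfies
$$\mathbf E\operatorname{dist}(f,\mathcal H)^2\le CR(\ell,n)^2\|f\|_{W^r}^2.$$

(b) For every $f\in W^r$, with confidence $1-2e^{-u}$,
$$\operatorname{dist}(f,\mathcal H)\le CR(\ell/u,n/u)\|f\|_{W^r}.\tag{3}$$

(c) With confidence $1-C\ell^de^{-u}$, (3) holds for all $f\in W^r$ simultaneously.

*Theorem 2:* Let $r>0$ and $\ell,n\ge1$.

(a) For every joint law of the directions and thresholds, including deterministic choices,
$$\sup_{\|f\|_{W^r}\le1}\mathbf E\operatorname{dist}(f,\mathcal H)\ge cR(\ell,n).$$

(b) For the uniform sketch and $1\le u\le\ell$, there is a nonrandom $f$ with $\|f\|_{W^r}=1$ such that $\operatorname{dist}(f,\mathcal H)\ge c(u/\ell)^r$ with probability at least $e^{-u}$.

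Under the assumptions of (1), take $u=(A+d)\log\ell$ in Theorem 1(c). This replaces $(A\log\ell)^{(d+1)/2}$ by $(A\log\ell)^r$, and Theorem 2(b) shows that the power $r$ is sharp. For a fixed target, the logarithm disappears in expectation and at any fixed confidence.

Theorem 2(a) also proves that the sketch saturates at $r=\kappa+\alpha$ when $n\sim\ell^{d-1}$. A different allocation continues to benefit from smoothness.

*Corollary 1:* Put $\gamma=\max\{1,(r-\alpha)/\kappa\}$. Then
$$\min_{n\ell\le N}\ \sup_{\|f\|_{W^r}\le1}\mathbf E\operatorname{dist}(f,\mathcal H)\sim N^{-r/(d-1+\gamma)}.$$
This order is attained with $n\sim a^{d-1}$ and $\ell\sim a^\gamma$, where $a=N^{1/(d-1+\gamma)}$.

For ordinary ReLU, the rates compare as follows.

| Result | Smoothness | Error with $N$ features |
|---|---|---|
| [1] | $r\le(d+1)/2$ | $(\log N)^{(d+1)/2}N^{-r/d}$ |
| [3], independent neurons | $r\le(d+3)/2$ | $(\log N)^{r/d}N^{-r/d}$ |
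| Case (N) | $r\le(d+1)/2$ | $N^{-r/d}$ |
| Case (N) | $r>(d+1)/2$ | $N^{-2r/(2r+d-1)}$ |
| Case (W) | $r\le(d+3)/2$ | $N^{-r/d}$ |
| Case (W) | $r>(d+3)/2$ | $N^{-4r/(2r+3d-3)}$ |

The last exponent exceeds the saturation exponent $(d+3)/(2d)$ of [4] and tends to $2$ as $r\to\infty$. Our rows give expected errors for a fixed target, whereas the first two hold with high confidence uniformly over targets. By Theorem 1(c), our polynomial gain also holds in that stronger sense. Optimality in Corollary 1 refers to sketches with shared thresholds.

### B. Learning Performances

Let the data be i.i.d. from a distribution $\rho$ on $\mathbb B\times[-M,M]$ and independent of the sketch. Write $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the $L^2$ norm of the input distribution. As in [1], assume $\|g\|_\rho\le D_{\rho_X}\|g\|_{L^2(\mathbb B)}$ for all $g$.

*Theorem 3:* Let $r>0$, $m\ge2$, $a=m^{1/(2r+d)}$, $n\sim a^{d-1}$, and $\ell\sim a^\gamma$. Run Algorithm 1 with $\mathcal G=\mathcal H$ if $r\le\kappa+\alpha$, and with $\mathcal G=\mathcal G_a$ otherwise. Then

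$$\mathbf E\|f_D-f_\rho\|_\rho^2\le C\big(M^2+D_{\rho_X}^2\|f_\rho\|_{W^r}^2\big)\,m^{-2r/(2r+d)},\tag{4}$$

where the expectation covers the data and the sketch.

If $r\le\kappa+\alpha$ and $\beta\ge1$, then with confidence $1-Cm^{-\beta}$ over the sketch, the expectation over the data is at most $(\beta\log m)^{2r}$ times the right side of (4), simultaneously for all such $\rho$.

The order in (4) is the classical minimax rate [19, Ch. 3]. In particular, the unmodified estimator of [1] is rate optimal for $r\le(d+1)/2$. For every $r$, Algorithm 1 fits only $O(m^{d/(2r+d)})$ parameters. By Corollary 1, a sketch with $n\ell$ of smaller order cannot approximate the Sobolev ball to the accuracy $m^{-r/(2r+d)}$.

## IV. Proofs

### A. Approximating Polynomials by ReLU Nets on $\mathbb J$

Call the intervals $[t_{k-1},t_k]$ *gaps*. An interval is *rich* if its interior contains a gap of length at most $1/\ell$ and a gap of length in $[2/\ell,3/\ell]$. Fix a large integer $K=K(d,\kappa)\ge4$, as required in Lemmas 2 and 3. An interval $I$ is *good* if each of its $K$ equal parts is rich. This forces $|I|\ge2K/\ell$.

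If $\mathbb J$ is good, start from $\mathbb J$ and bisect an interval whenever both its halves are good. This yields a finite partition $\mathcal I$ into good cells. Let $h(t)$ be the length of the cell containing $t$. If $\mathbb J$ is not good, set $h\equiv1$.

*Lemma 1:* For $y\ge1/\ell$ and $t\in\mathbb J$,
$$\mathbf P(h(t)\ge y)\le Ce^{-c\ell y},\qquad\mathbf P(\max h\ge y)\le C\ell e^{-c\ell y}.$$
Consequently, $(\mathbf Eh(t)^p)^{1/p}\le Cp/\ell$ for $p\ge1$.

*Proof:* Let $A\subset\mathbb J$ be an interval with $|A|\le1/2$. First replace the thresholds by a Poisson process of intensity $\ell$. The interval $A$ contains $\lfloor\ell|A|/5\rfloor$ disjoint open blocks of length $5/\ell$. Independently, and with a fixed positive probability, each block contains exactly three points with the two required spacings. All blocks fail with probability at most $Ce^{-c\ell|A|}$.

Conditioning on $\ell$ points in $\mathbb J$ recovers our model. For an event determined by the points in $A$, this multiplies the probability by at most
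$$\frac{\max_i\mathbf P(\mathrm{Poisson}(\ell(1-|A|))=i)}{\mathbf P(\mathrm{Poisson}(\ell)=\ell)}\le C,$$
by Stirling's formula. A fixed interval $I$ therefore fails to be good with probability at most $Ce^{-c\ell|I|}$.

If $h(t)=2^{-i}$, then the dyadic interval of that length containing $t$, or one of its halves, is not good. Summing over $2^{-i}\ge y$ gives the first bound. For the second, also sum over the $2^i\le\ell$ intervals of each length. The moment bound follows by integration. ■

The next lemma uses the two gap lengths to obtain weights that work at both endpoints of the gaps.

*Lemma 2:* Let $I$ be good and $\nu\in L^1(I)$. There are weights $a_k$, linear in $\nu$ and indexed by gaps inside $I$, such that $\sum|a_k|\le C\|\nu\|_{L^1(I)}$ and
$$\sum a_kp(t_{k-1})=\sum a_kp(t_k)=\int_I\nu p\qquad\text{for all }p\in\mathcal P_{d+\kappa}.$$

*Proof:* Select one short and one long gap in each part of $I$, and write their lengths as $\theta_k/\ell$. For $p,q\in\mathcal P_{d+\kappa}$, put
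$$y_k=p(t_{k-1})+q(t_k)-q(t_{k-1}),\qquad\Gamma=\|p\|_{L^\infty(I)}+\ell^{-1}\|q'\|_{L^\infty(I)}.$$
If $z$ lies in the same part as gap $k$, the mean value theorem and Markov's polynomial inequality give
$$|y_k-p(z)-\theta_kq'(z)/\ell|\le C\Gamma/K.$$
The two values of $\theta_k$ in that part lie in $[0,1]$ and $[2,3]$. Solving for $p(z)$ and $q'(z)/\ell$ yields $\Gamma\le C\max|y_k|+C\Gamma/K$, with $C$ independent of $K$. For large $K$, we obtain $\Gamma\le C\max|y_k|$.

Thus $(y_k)\mapsto\int_I\nu p$ is a well-defined functional on a subspace of $\mathbb R^{2K}$, with norm at most $C\|\nu\|_{L^1(I)}$. Let $(a_k)$ be its Euclidean representer in that subspace. Taking $q=0$ and $q=p$ gives the two identities. ■

For $\epsilon\in L^2(\mathbb R)$ and $0<\lambda\le1$, define
$$\|\epsilon\|_{-\alpha}^2=\frac1{2\pi}\int(1+\omega^2)^{-\alpha}|\hat\epsilon(\omega)|^2d\omega,\qquad[\epsilon]_\lambda^2=\|\epsilon\|_{L^2}^2+\lambda^{-2\alpha}\|\epsilon\|_{-\alpha}^2.$$

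*Lemma 3:* The thresholds determine a linear map $g\mapsto\epsilon_g\in L^2(\mathbb R)$ on the polynomials with $g(1/2)=0$, such that $g-\epsilon_g\in V$ on $\mathbb J$. For $1\le u\le\ell$ and $\lambda=u/\ell$,

$$\big(\mathbf E[\epsilon_g]_\lambda^{2u}\big)^{1/u}\le C\lambda^{2\kappa}\|g\|_{W^\kappa(\mathbb J)}^2.\tag{5}$$

On an event $\mathcal A_u$ determined by the thresholds, of probability at least $1-C\ell e^{-u}$, the right side also bounds $[\epsilon_g]_\lambda^2$ for all $g$.

*Proof:* Put $\Omega=1+(h/\lambda)^{2d}$. We shall find a nonrandom function $\nu$, with $\|\nu\|_{L^2(\mathbb J)}\le C\|g^{(\kappa)}\|_{L^2(\mathbb J)}$, such that

$$[\epsilon_g]_\lambda^2\le C\int_{\mathbb J}\Omega\,h^{2\kappa}\Phi^2,\qquad\Phi=|\nu|+\|g\|_{L^\infty(\mathbb J)}.\tag{6}$$

This suffices, since $\|\Phi\|_{L^2}\le C\|g\|_{W^\kappa(\mathbb J)}$. Indeed, Lemma 1 bounds the $L^u(\mathbf P)$ norm of $\Omega(t)h(t)^{2\kappa}$ by $C\lambda^{2\kappa}$, so Minkowski's inequality gives (5). For the last assertion, take $\mathcal A_u=\{\max h\le C_0\lambda\}$ with $C_0$ large.

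If $\mathbb J$ is not good, $\epsilon_g=g\mathbf 1_{\mathbb J}$ satisfies (6). Assume from now on that it is good.

Call $\epsilon$ *balanced* if it vanishes outside $\mathbb J$ and is orthogonal to $\mathcal P_{d-1}$ on every cell. The first $d$ primitives of such a function vanish at all cell endpoints. Its $d$th primitive therefore has $L^2(I)$ norm at most $|I|^d\|\epsilon\|_{L^2(I)}$. Since $\lambda^{-2\alpha}(1+\omega^2)^{-\alpha}\le1+|\lambda\omega|^{-2d}$, Plancherel's theorem gives

$$[\epsilon]_\lambda^2\le2\int_{\mathbb J}\Omega\,\epsilon^2\qquad\text{for balanced }\epsilon.\tag{7}$$

*Cases (P) and (W).* Given $\nu\in L^2(\mathbb J)$, apply Lemma 2 on every cell. Write $t_k^-=t_{k-1}$ and $t_k^+=t_k$, and set
$$F(t)=\int_{\mathbb J}\nu(z)\sigma(t-z)^{\kappa-1}dz,\qquad\epsilon^\pm=F-\sum_ka_k\sigma(\cdot-t_k^\pm)^{\kappa-1}.$$
The contribution of a cell $I$ to $\epsilon^\pm$ vanishes outside $I$ by polynomial exactness. It is orthogonal to each $p\in\mathcal P_{d-1}$, because $z\mapsto\int_z^{\sup I}(t-z)^{\kappa-1}p(t)\,dt$ belongs to $\mathcal P_{d+\kappa}$. Its modulus is at most $C|I|^{\kappa-1}\|\nu\|_{L^1(I)}$. Hence $\epsilon^\pm$ are balanced, and

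$$\|\epsilon^\pm\|_{L^2(I)}\le C|I|^\kappa\|\nu\|_{L^2(I)}.\tag{8}$$

In case (P), take $\nu=g^{(\kappa)}/(\kappa-1)!$ and $\epsilon_g=\epsilon^+$. Taylor's formula gives $g-\epsilon_g\in V$, and (7) and (8) give (6).

In case (W), choose $\nu$, vanishing outside $\mathbb J$, to solve
$$\nu(t+\tau)-2\nu(t)+\nu(t-\tau)=g''(t),\qquad t\in\mathbb J.$$
The negative of this operator on $L^2(\mathbb J)$ is self-adjoint, with quadratic form $\|\nu(\cdot+\tau)-\nu\|_{L^2(\mathbb R)}^2$. For $i=\lceil1/\tau\rceil$, the functions $\nu$ and $\nu(\cdot+i\tau)$ have essentially disjoint supports. Telescoping gives $\sqrt2\|\nu\|_2\le i\|\nu(\cdot+\tau)-\nu\|_2$. So there is a unique solution, and $\|\nu\|_2\le2\tau^{-2}\|g''\|_2$. Put

$$\epsilon_g=\epsilon^-(\cdot+\tau)-\epsilon^--\epsilon^++\epsilon^+(\cdot-\tau)=F(\cdot+\tau)-2F+F(\cdot-\tau)-\sum_ka_kT_k.$$

Since $F''=\nu$, the second difference of $F$ equals $g$ on $\mathbb J$ up to an affine function. Thus $g-\epsilon_g\in V$. Translation invariance of $[\cdot]_\lambda$, together with (7) and (8), gives (6).

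*Case (N).* Take $\nu=g'$. To a step function $S=\sum c_k\mathbf 1_{[t_{k-1},t_k)}$, associate $\tilde S=\sum c_kT_k/\tau\in V$. Almost everywhere on $\mathbb J$, we have $|\tilde S-S|\le\|S\|_\infty\sum_{k=1}^\ell\mathbf 1_{[t_k-\tau,t_k+\tau]}$. Hence, on every cell,

$$\|\tilde S-S\|_{L^2(I)}\le\ell\sqrt{2\tau}\,\|S\|_\infty\le\sqrt2\,\ell^{-1}|I|^{1/2}\|S\|_\infty.\tag{9}$$

Choose a threshold $t_I$ inside each cell and let $S=-\sum_I(\int_Ig')\mathbf 1_{[t_0,t_I)}$. Since $g(1/2)=0$, the values of $S$ on $I$ are the values of $g$ at the endpoints of $I$. By (9), $\epsilon_0=(g-\tilde S)\mathbf 1_{\mathbb J}$ satisfies
$$\|\epsilon_0\|_{L^2(I)}\le C|I|\,\|\Phi\|_{L^2(I)}.$$

It remains to balance $\epsilon_0$. For $p\in\mathcal P_{d-1}$, let $\Lambda_Ip=\sum p(t_k)T_k/\tau$, summed over the gaps contained in $I$ with its first and last parts removed. This function belongs to $V$ and is supported in $I$. The gaps used have length at most $2|I|/K$ and cover $I$ except for a set of measure at most $4|I|/K$. Markov's inequality, (9), and $\ell\ge K$ give
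$$\|p-\Lambda_Ip\|_{L^2(I)}\le CK^{-1/2}|I|^{1/2}\|p\|_{L^\infty(I)}\le C'K^{-1/2}\|p\|_{L^2(I)}.$$
The constants are independent of $K$, so we may require $C'K^{-1/2}\le1/2$.

Let $\pi_I$ be the orthogonal projection of $L^2(I)$ onto $\mathcal P_{d-1}$. Then $\pi_I\Lambda_I$ has an inverse of norm at most $2$, and
$$\epsilon_g=\epsilon_0-\sum_I\Lambda_I(\pi_I\Lambda_I)^{-1}\pi_I\epsilon_0$$
is balanced. Moreover, $g-\epsilon_g\in V$ and $\|\epsilon_g\|_{L^2(I)}\le4\|\epsilon_0\|_{L^2(I)}$. Now (7) gives (6). ■

### B. Preliminaries for Construction

Equip the unit ball $\mathbb B_1$ and the sphere with their uniform probability measures. Let $U_k$ be the orthonormal polynomials for the probability density $w(t)\propto(1-t^2)^\alpha$ on $[-1,1]$.

Let $\mathcal V_k\subset L^2(\mathbb B_1)$ consist of the polynomials of degree at most $k$ that are orthogonal to all lower degrees. Let $\mathcal Y_k\subset L^2(\mathbb S^{d-1})$ consist of the restrictions of homogeneous polynomials of degree $k$. Both spaces have dimension $D_k=\binom{k+d-1}{d-1}\sim(k+1)^{d-1}$. We use three classical facts.

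**(F1)** We have $U_k(\xi\cdot x)\in\mathcal V_k$, and $D_k\langle U_k(\xi\cdot x),U_k(\eta\cdot x)\rangle$ is the Gegenbauer polynomial $C_k^{d/2}(\xi\cdot\eta)$, which is the reproducing kernel of $\mathcal Y_k$ [6, Sec. 3]. Consequently, $U_k(\xi\cdot x)$ has norm one, and
$$P\mapsto\big(\xi\mapsto D_k^{1/2}\langle P,U_k(\xi\cdot x)\rangle\big)$$
is an isometry from $\mathcal V_k$ onto $\mathcal Y_k$.

**(F2)** If $f_k$ denotes the projection of $f$ onto $\mathcal V_k$, then
$$\|f\|_{H^r}^2:=\sum_k(k+1)^{2r}\|f_k\|^2\le C\|f\|_{W^r(\mathbb R^d)}^2.$$
Indeed, the symmetric operator $\nabla\cdot(\mathrm{Id}-xx^T)\nabla$ acts on $\mathcal V_k$ as $-k(k+d)$. This proves the bound for even integers $r$, and interpolation gives the rest.

**(F3)** We have $\|\sum c_kU_k\|_{W^\kappa(\mathbb J)}^2\le C\sum(k+1)^{2\kappa}c_k^2$. This holds because the derivatives $U_k^{(i)}$ are orthogonal for the weight $(1-t^2)^iw$, with squared norms at most $C(k+1)^{2i}$.

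The following Kaczmarz iteration uses increasing step sizes to keep all its coefficients small.

*Lemma 4:* Let $X$ be a real Hilbert space of dimension $D$. Let $\psi:\mathbb S^{d-1}\to X$ be continuous, with $\|\psi(\xi)\|=1$ and $\int\langle v,\psi(\xi)\rangle^2d\xi=\|v\|^2/D$ for all $v$. Fix an integer $q\ge2$ and $v_0\in X$, and set
$$b_j=qD+n-j,\qquad a_j(\xi)=\frac{qD}{b_j}\langle v_{j-1},\psi(\xi)\rangle,\qquad v_j=v_{j-1}-a_j(\xi_j)\psi(\xi_j).$$
Then, for $1\le j\le n$,
$$\mathbf E\|v_n\|^2\le\Big(\frac{qD}n\Big)^q\|v_0\|^2,\qquad\mathbf E\int a_j(\xi)^2d\xi\le\frac{4q^2D}{n^2}\|v_0\|^2.$$

*Proof:* The step size $\theta=qD/b_j$ lies in $(0,1]$, so $2\theta-\theta^2\ge\theta$. Expanding the square gives $\mathbf E\|v_j\|^2\le(1-q/b_j)\mathbf E\|v_{j-1}\|^2$. By Bernoulli's inequality, $1-q/b_j\le(b_j/b_{j-1})^q$. Hence $\mathbf E\|v_j\|^2\le(b_j/b_0)^q\|v_0\|^2$, which proves the first bound. For the second,
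$$\mathbf E\int a_j^2\,d\xi=\frac{q^2D}{b_j^2}\mathbf E\|v_{j-1}\|^2\le\frac{q^2D\,b_{j-1}^2}{b_j^2b_0^2}\|v_0\|^2,$$
and we have $b_{j-1}\le2b_j$ and $b_0\ge n$. ■

### C. Constructing ReLU Nets

*Lemma 5:* Let $n\ge2$, $1\le s\le n^{1/(d-1)}$, and $\|f\|_{H^r}\le1$. Put $B=s^{\max\{\kappa+\alpha-r,0\}}$. There are polynomials $G_j(\xi,t)$, with coefficients depending only on $f$ and $\xi_1,\dots,\xi_{j-1}$, such that $G_j(\xi,1/2)=0$ and

$$\mathbf E\Big\|f-\sum_{j=1}^nG_j(\xi_j,\xi_j\cdot x)\Big\|_{L^2(\mathbb B)}^2\le Cs^{-2r},\tag{10}$$

$$\mathbf E\int\|G_j(\xi,\cdot)\|_{W^\kappa(\mathbb J)}^2d\xi\le CB^2/n^2.\tag{11}$$

*Proof:* Fix an integer $q\ge2$ with $q(d-1)\ge2\max\{r,\kappa+\alpha\}$. For each $k\le s$, apply Lemma 4 to $f_k\in\mathcal V_k$ with $\psi(\xi)=U_k(\xi\cdot x)$, using the first $n_1=\lfloor n/2\rfloor$ directions. Its hypotheses hold by (F1). Call the resulting coefficients $a_{j,k}$, and let $\tilde G_j(\xi,t)=\sum_{k\le s}a_{j,k}(\xi)U_k(t)$.

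By orthogonality, the expected squared error of $\sum_{j\le n_1}\tilde G_j(\xi_j,\xi_j\cdot x)$ on $\mathbb B_1$ is at most
$$C\sum_{k\le s}\Big(\frac{k+1}s\Big)^{q(d-1)}\|f_k\|^2+\sum_{k>s}\|f_k\|^2\le Cs^{-2r}.$$
By (F3) and Lemma 4, $\tilde G_j$ satisfies (11), since $\sum_{k\le s}(k+1)^{2\kappa}D_k\|f_k\|^2\le CB^2$.

For $j\le n_1$, put $G_j(\xi,t)=\tilde G_j(\xi,t)-\tilde G_j(\xi,1/2)$. Point evaluation is bounded on $W^\kappa(\mathbb J)$, so (11) persists. By Cauchy–Schwarz, the removed constant $\zeta=\sum_{j\le n_1}\tilde G_j(\xi_j,1/2)$ satisfies $\mathbf E\zeta^2\le CB^2$.

To restore it, condition on the first $n_1$ directions. Apply Lemma 4 to the remaining ones, with
$$X=\mathbb R^{d+1},\qquad v_0=(\zeta,0),\qquad\psi(\xi)=(1,\sqrt d\,\xi)/\sqrt{d+1}.$$
The linear map $(y_0,y)\mapsto y_0-2d^{-1/2}y\cdot x$ sends $v_0$ to $\zeta$ and $\psi(\xi)$ to $(1-2\xi\cdot x)/\sqrt{d+1}$. For $j>n_1$, set $G_j(\xi,t)=a_j(\xi)(1-2t)/\sqrt{d+1}$. These polynomials vanish at $t=1/2$ and satisfy (11). They reproduce $\zeta$ with expected squared error at most $Cn^{-q}B^2\le Cs^{-2r}$. ■

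Write $\mathbf E_\xi$ for expectation over the directions with the thresholds fixed.

*Lemma 6:* Let $n\ge2$, $1\le u\le\ell$, and $\|f\|_{H^r}\le1$. Then $Z_n(f)=\mathbf E_\xi\operatorname{dist}(f,\mathcal H)^2$ satisfies
$$(\mathbf EZ_n(f)^u)^{1/u}\le CR(\ell/u,n)^2.$$
On $\mathcal A_u$, we have $Z_n(f)\le CR(\ell/u,n)^2$ for all such $f$.

*Proof:* Put $\lambda=u/\ell$ and $s=\min\{1/\lambda,n^{1/(d-1)}\}$. Take $G_j$ from Lemma 5, and let $\epsilon_{j,\xi}$ be the error that Lemma 3 assigns to $G_j(\xi,\cdot)$. With $X_j(x)=\epsilon_{j,\xi_j}(\xi_j\cdot x)$, we have
$$\sum_jG_j(\xi_j,\xi_j\cdot x)-\sum_jX_j\in\mathcal H.$$
Given the thresholds and $\xi_1,\dots,\xi_{j-1}$, the mean of $X_j$ is $\bar X_j(x)=\int\epsilon_{j,\xi}(\xi\cdot x)\,d\xi$. Orthogonality of martingale differences in $L^2(\mathbb B)$ gives

$$\mathbf E_\xi\Big\|\sum_jX_j\Big\|^2\le2\sum_j\mathbf E_\xi\|X_j\|^2+2n\sum_j\mathbf E_\xi\|\bar X_j\|^2.\tag{12}$$

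By Fubini's theorem, $\|X_j\|\le C\|\epsilon_{j,\xi_j}\|_{L^2}$. To bound $\bar X_j$, take $\phi\in L^2(\mathbb B)$ and extend it by zero. The Fourier slice identity gives
$$\int\phi(x)\epsilon(\xi\cdot x)\,dx=\frac1{2\pi}\int\hat\epsilon(\omega)\overline{\hat\phi(\omega\xi)}\,d\omega.$$
Also $\iint(1+\omega^2)^\alpha|\hat\phi(\omega\xi)|^2d\omega\,d\xi\le C\|\phi\|^2$. This follows from $|\hat\phi|\le C\|\phi\|$ for $|\omega|\le1$, and from polar coordinates and Plancherel's theorem for $|\omega|>1$. By duality,
$$\|\bar X_j\|^2\le C\int\|\epsilon_{j,\xi}\|_{-\alpha}^2\,d\xi.$$

Since $\max\{1,n\lambda^{2\alpha}\}=ns^{-2\alpha}$, (10) and (12) imply
$$Z_n(f)\le Cs^{-2r}+Cns^{-2\alpha}\sum_j\mathbf E_\xi\int[\epsilon_{j,\xi}]_\lambda^2\,d\xi.$$
The $G_j$ are independent of the thresholds. By Minkowski's inequality, (5), and (11), the last term has $L^u(\mathbf P)$ norm at most $Cs^{-2\alpha}\lambda^{2\kappa}B^2$. The same bound holds pointwise on $\mathcal A_u$.

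If $r\ge\kappa+\alpha$, this bound is $C\lambda^{2\kappa}s^{-2\alpha}$. Otherwise it is $C(\lambda s)^{2\kappa}s^{-2r}\le Cs^{-2r}$. ■

### D. Proof of Theorem 1

Extend $f$ to $\mathbb R^d$. By (F2), we may assume $\|f\|_{H^r}\le1$. Part (a) is trivial for $n=1$, and otherwise it is Lemma 6 with $u=1$.

If $u>\ell$ or $n<34u$, then $R(\ell/u,n/u)\ge c$, and the zero function gives (3). Otherwise, form $b=\lceil16u\rceil$ disjoint groups, each containing $n'=\lfloor n/b\rfloor\ge\max\{2,n/(34u)\}$ directions. They generate subspaces $\mathcal H_1,\dots,\mathcal H_b$ of $\mathcal H$ that are independent given the thresholds. Put $\eta=C_1R(\ell/u,n/u)$, with $C_1$ large.

*Part (b).* By Lemma 6 and Markov's inequality, $Z_{n'}(f)\le\eta^2$ with probability at least $1-e^{-u}$. For such thresholds, each group has $\operatorname{dist}(f,\mathcal H_i)^2>e\eta^2$ with probability at most $1/e$. This happens for all groups with probability at most $e^{-u}$.

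*Part (c).* Fix thresholds in $\mathcal A_u$. Let $X$ be the space of polynomials of degree at most $\ell$, with the $H^r$ inner product. Define positive semidefinite operators $Y_i$ on $X$ by
$$\langle Y_iP,P\rangle=\eta^{-2}\operatorname{dist}(P,\mathcal H_i)^2.$$
Lemma 6 gives $\mathbf E_\xi Y_i\preceq\mathrm{Id}$. Let $Q_i$ be the spectral projection of $Y_i$ for $[0,2]$. Since $\mathrm{Id}-Q_i\preceq Y_i/2$, we have $\mathbf E_\xi Q_i\succeq\mathrm{Id}/2$.

For independent operators $0\preceq Q_i\preceq\mathrm{Id}$ with sum $Q$, and $\mu=\lambda_{\min}(\mathbf EQ)$, the matrix Chernoff inequality [20, Th. 1.1] gives
$$\mathbf P(\lambda_{\min}(Q)\le\mu/2)\le(\dim X)\,e^{-\mu/8}.$$
Here $\mu\ge b/2$, so $Q\succeq(b/4)\mathrm{Id}$ with probability at least $1-C\ell^de^{-u}$. On this event, every $P\in X$ equals $\sum_iQ_iQ^{-1}P$. Therefore
$$\operatorname{dist}(P,\mathcal H)\le\sum_i\operatorname{dist}(Q_iQ^{-1}P,\mathcal H_i)\le\sqrt2\,\eta\,b\,\|Q^{-1}P\|_{H^r}\le4\sqrt2\,\eta\|P\|_{H^r}.$$
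Apply this to $P=\sum_{k\le\ell}f_k$. The remainder has norm at most $C\ell^{-r}\le C\eta$. ■

### E. Proofs of Theorem 2 and Corollary 1

*Lemma 7:* For arbitrary $\xi_1,\dots,\xi_n$ and even $k$, there is $\Theta_k\in\mathcal Y_k$ with $\Theta_k(\xi_j)=1$ for all $j$ and
$$D_k\int\Theta_k^2\,d\xi\le2^{d-1}\min\{n,D_k\}.$$

*Proof:* Write $k=2i$. By rotation invariance, every orthonormal basis $(Y_p)$ of $\mathcal Y_i$ satisfies $\sum_pY_p^2\equiv D_i$. Choose one in which all elements after the first $n_0=\min\{n,D_i\}$ vanish at every $\xi_j$. Put $\Theta_k=D_i^{-1}\sum_{p\le n_0}Y_p^2$. Then $0\le\Theta_k\le1$, $\Theta_k(\xi_j)=1$, and $\int\Theta_k^2\le\int\Theta_k=n_0/D_i$. Finally, $D_{2i}\le2^{d-1}D_i$. ■

*Proof of Theorem 2(a):* Dilate by a factor of two, so that the domain is $\mathbb B_1$ and $V$ consists of functions on $[-1,1]$. Norms change only by constants. Let $s$ be as in (2). We treat its two terms separately.

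*The term $s^{-r}$.* Let $\Pi_L$ be the orthogonal projection onto polynomials of degree at most $L$. For $v=\sum v_kU_k$, (F1) gives $\Pi_Lv(\xi\cdot x)=\sum_{k\le L}v_kU_k(\xi\cdot x)$.

For fixed $\xi$, these functions span at most $L+1$ dimensions. For fixed $v$, they depend on $\xi$ as a spherical polynomial of degree at most $L$, and so span at most $CL^{d-1}$ dimensions. Since $\dim V\le\ell+\kappa$, for $L\ge s$ we have
$$\dim\Pi_L\mathcal H\le C\min\{nL,\ell L^{d-1}\}\le CsL^{d-1}.$$

For an integer $i\ge1$, translates of a dilated smooth bump give $i^d$ orthonormal functions $\varphi$ supported in $\mathbb B_1$, each with $\|\varphi\|_{W^r(\mathbb R^d)}\le Ci^r$. By (F2), $\|\varphi-\Pi_L\varphi\|\le1/4$ when $L=C_2i$ with a large integer $C_2$. Now take $i=\lceil C_3s\rceil$, with $C_3\ge1$ so large that $\dim\Pi_L\mathcal H\le i^d/4$.

By Bessel's inequality, the average of $\operatorname{dist}(\varphi,\Pi_L\mathcal H)^2$ over the bumps is at least $3/4$. Moreover,
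$$\operatorname{dist}(\varphi,\mathcal H)\ge\operatorname{dist}(\Pi_L\varphi,\Pi_L\mathcal H)\ge\operatorname{dist}(\varphi,\Pi_L\mathcal H)^2-1/4.$$
After taking expectations, some fixed bump satisfies $\mathbf E\operatorname{dist}(\varphi,\mathcal H)\ge1/2$. Normalizing it gives the lower bound $cs^{-r}$.

*The term $\ell^{-\kappa}s^{-\alpha}$.* Let $p$ be the least even integer with $p\ge\kappa$. We prove that every realization of the sketch satisfies

$$\operatorname{dist}(x_1^p,\mathcal H)\ge c\,\ell^{-\kappa}s^{-\alpha}.\tag{13}$$

Divide $[1/4,1/2]$ into $25\ell$ equal open intervals. Call such an interval $A$ *clean* if every $v\in V$ is a polynomial of degree less than $\kappa$ on each of $A$ and $-A$.

Each of $t_1,\dots,t_\ell$ spoils at most three intervals, and $t_0$ spoils none. In cases (W) and (P), this is because each threshold creates at most three knots. In case (N) with $\ell\ge5$, it is because the dilated ramp zone has length $4\tau\le1/(100\ell)$. In case (N) with $\ell\le4$, we run the argument with $\kappa=2$, which leaves $p$ unchanged and affects only the constant in (13). There are thus at least $22\ell$ clean intervals.

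Place a rescaled copy of a fixed nonnegative smooth bump of height one in each clean interval, and call the sum $\chi$. Let $z$ be the even extension of $\chi^{(\kappa)}$. Integration by parts gives

$$\int zv\,dt=0\quad(v\in V),\qquad\Big|\int z(t)t^p\,dt\Big|\ge c.\tag{14}$$

The numbers $z_k=\int zU_k\,dt$ are the coefficients of $z/w$, and they vanish for odd $k$. We have $\|(z/w)^{(i)}\|_\infty\le C\ell^{\kappa+i}$ for $i\le2d$. Apply Parseval's identity to $z/w$ and to its image under the $d$th power of the Gegenbauer differential operator, whose eigenvalues are $-k(k+d)$. This yields $\sum(1+(k/\ell)^{4d})z_k^2\le C\ell^{2\kappa}$. Hence

$$\sum_k\min\{n,D_k\}z_k^2\le C\ell^{2\kappa}\min\{n,\ell^{d-1}\}=C\ell^{2\kappa}s^{2\alpha}.\tag{15}$$

For even $k>p$, take $\Theta_k$ from Lemma 7. For even $k\le p$, take $\Theta_k\equiv1\in\mathcal Y_k$. By (F1), there are $\phi_k\in\mathcal V_k$ with
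$$\langle\phi_k,U_k(\xi\cdot x)\rangle=z_k\Theta_k(\xi),\qquad\|\phi_k\|^2=z_k^2D_k\int\Theta_k^2\,d\xi.$$
By (15), their sum $\phi$ has norm at most $C\ell^\kappa s^\alpha$. For $v=\sum v_kU_k\in L^2(w)$,
$$\langle\phi,v(\xi\cdot x)\rangle=\sum_{k\text{ even}}v_kz_k\Theta_k(\xi).$$
This equals $\int zv\,dt$ whenever $\xi$ is one of the $\xi_j$ or $v\in\mathcal P_p$. By (14), $\phi\perp\mathcal H$ and $|\langle\phi,x_1^p\rangle|\ge c$. This proves (13). ■

*Proof of Theorem 2(b):* We return to $\mathbb B$. Put $\eta=u/(24\ell)$. Fix a nonzero even function $\chi\in C_c^\infty(-1,1)$ orthogonal to $\mathcal P_\kappa$, and let
$$z(t)=\chi\Big(\frac{t-1/4}\eta\Big)+\chi\Big(\frac{t+1/4}\eta\Big).$$
The function $\hat z(\omega)=2\eta\cos(\omega/4)\hat\chi(\eta\omega)$ is even and entire, of exponential type less than $1/2$. By the Paley–Wiener theorem, $\hat f(\zeta)=\hat z(|\zeta|)$ defines a smooth radial function supported in $\mathbb B$. The slice identity gives $\int f(x)v(\xi\cdot x)\,dx=\int zv\,dt$ for all $\xi$.

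Polar coordinates give $\|f\|_{W^r}^2\le C\eta^{2-d-2r}$ and
$$\|f\|_{L^2}^2=c\,\eta^{2-d}\int_0^\infty\cos^2\Big(\frac\omega{4\eta}\Big)|\hat\chi(\omega)|^2\omega^{d-1}d\omega\ge c'\eta^{2-d}.$$
For the last inequality, the integral is positive and continuous in $\eta$, and it has a positive limit as $\eta\to0$ by the Riemann–Lebesgue lemma.

Let $A$ be the union of the two intervals of radius $\eta$ centered at $\pm1/4$. With probability at least $(1-12\eta)^\ell\ge e^{-u}$, no threshold lies in $A+\{0,\pm\tau\}$, where we read $\tau=0$ in case (P). On this event every $v\in V$ agrees with an element of $\mathcal P_\kappa$ on each of the two intervals. Thus $f\perp\mathcal H$, and $\operatorname{dist}(f,\mathcal H)=\|f\|_{L^2}\ge c\eta^r\|f\|_{W^r}$. ■

*Proof of Corollary 1:* The stated choice gives $s\sim a$ and $R(\ell,n)\le Ca^{-r}$. Conversely, for any $\ell$ and $n$, write $R(\ell,n)=b^{-r}$. Then $s\ge b$, $n\ge s^{d-1}$, and $\ell\ge\max\{s,(b^rs^{-\alpha})^{1/\kappa}\}$. Since $d-1-\alpha/\kappa>0$, it follows that $n\ell\ge b^{d-1+\gamma}$. Now apply Theorems 1(a) and 2(a). ■

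### F. Proof of Theorem 3

We include the leave-one-out proof of the following bound from [18].

*Lemma 8:* For a fixed space $\mathcal G$, the truncated least-squares estimator satisfies
$$\mathbf E_D\|f_D-f_\rho\|_\rho^2\le\inf_{g\in\mathcal G}\|g-f_\rho\|_\rho^2+\frac{8M^2\dim\mathcal G}{m+1}.$$

*Proof:* Take $m+1$ samples. Let $r_i$ be the residuals of the full fit, and let $p_i\in[0,1]$ be the diagonal entries of its projection matrix. Then $\sum p_i\le\dim\mathcal G$.

Let $r_i'$ be the residual at sample $i$ of the fit that omits this sample. Replacing $y_i$ by the prediction of that fit shows that $r_i=(1-p_i)r_i'$. The corresponding residual $q_i$ after truncation satisfies $|q_i|\le\min\{|r_i'|,2M\}$. Hence
$$q_i^2\le(1-p_i)^2q_i^2+2p_iq_i^2\le r_i^2+8M^2p_i.$$
Average over $i$ and take expectations. The left side becomes the expected risk of $f_D$. The expected average of $r_i^2$ is at most the risk of any $g\in\mathcal G$. Subtracting the risk of $f_\rho$ proves the claim. ■

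For both choices of $\mathcal G$ in Theorem 3, we have $\dim\mathcal G\le Ca^d$. By (F2), some polynomial $P$ of degree at most $a$ satisfies $\|f_\rho-P\|_{L^2(\mathbb B)}\le Ca^{-r}\|f_\rho\|_{W^r}$. Its projection onto $\mathcal H$ lies in $\mathcal G$, so
$$\operatorname{dist}(f_\rho,\mathcal G)\le2\|f_\rho-P\|_{L^2(\mathbb B)}+\operatorname{dist}(f_\rho,\mathcal H).$$
Since $a^d/m=a^{-2r}$, Lemma 8 gives, for every realization of the sketch,
$$\mathbf E_D\|f_D-f_\rho\|_\rho^2\le C\big(M^2+D_{\rho_X}^2\|f_\rho\|_{W^r}^2\big)a^{-2r}+2D_{\rho_X}^2\operatorname{dist}(f_\rho,\mathcal H)^2.$$
Theorem 1(a) and $R(\ell,n)\le Ca^{-r}$ now give (4).

If $r\le\kappa+\alpha$, then $\ell^d\le Cm$ and $\min\{1,R(\ell/u,n/u)\}\le C(u/a)^r$. The last assertion follows from Theorem 1(c) with $u=(\beta+1)\log m$, together with the trivial bound $\operatorname{dist}(f_\rho,\mathcal H)\le C\|f_\rho\|_{W^r}$. ■

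## V. Conclusion

The expected Sobolev approximation error of the random sketch has exact order (2) for every number of directions and thresholds. Among sketches with shared thresholds, independent uniform sampling is optimal up to a constant. Saturation at $r=\kappa+\alpha$ results from the coupling $n\sim\ell^{d-1}$, and using more thresholds per direction gives faster rates. The exact order for ramp widths between the narrow and wide regimes, and for wide ramps without the affine term, remains open.
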